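# On the Monotonicity of Multivariate Value-at-Risk under Gaussian and Student Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower-orthant (resp. upper-orthant) Value-at-Risk of Cousin and Di Bernardino is non-decreasing in the risk level when the copula (resp. the survival copula) is Archimedean. The elliptical case was left open. For a non-singular Gaussian copula of any dimension, we prove that the $i$-th components of both measures are non-decreasing near level $1$ and near level $0$, for all margins, if and only if the $i$-th row of the correlation matrix is non-negative. In dimension two, the same condition characterizes monotonicity on all of $(0,1)$. In high dimension, monotonicity can fail at intermediate levels even if all correlations are positive. For every non-singular Student copula and every unbounded margin, the lower-orthant measure fails to be non-decreasing near level $0$. We also show that every non-singular Gaussian copula has a concave Kendall distribution function.

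## Introduction

A capital requirement should not fall when the regulator asks for a higher confidence level. For the univariate Value-at-Risk (VaR) this is automatic. For its vector-valued extensions, it depends on the copula.

Building on the quantile curves of Embrechts and Puccetti (2006), Cousin and Di Bernardino (2013) defined two multivariate VaR as conditional expectations of the risk vector on a level set of its distribution function or of its survival function. Their Corollary 2.5 shows that these measures are non-decreasing in the level under Archimedean dependence. Its proof uses the representation of McNeil and Nešlehová (2009). They asked whether the conclusion holds for elliptical dependence, and reported favourable numerical evidence for Gaussian copulas.

The construction was later adapted to the Conditional-Tail-Expectation (Cousin and Di Bernardino, 2014) and to the CoVaR (Di Bernardino *et al.*, 2015). Hürlimann (2014) and Yéo *et al.* (2026) obtained further explicit formulas, again for Archimedean copulas. To our knowledge, the elliptical question has remained open, even for the bivariate Gaussian copula.

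In this paper we show that the general answer is negative, and we extend the monotonicity theorem to non-singular Gaussian copulas under a necessary and sufficient sign condition. The extension covers all levels in dimension two. In arbitrary dimension it covers the levels close to $0$ or $1$, with a threshold that depends on the correlation matrix but not on the margins. A counterexample shows that this restriction on the levels cannot be removed in general. The main tool is that the conditional law on a Gaussian level set becomes log-concave after a suitable projection, so no formula for the Kendall distribution is needed.

Section 1 collects definitions and known tools. Section 2 states the main results and treats, in turn, the Kendall distribution (Section 2.1), the bivariate case (Section 2.2), the extreme levels (Sections 2.3 and 2.4) and the obstructions to monotonicity (Sections 2.5 to 2.7). The conclusion lists the cases that remain open.

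## 1. Notation and preliminary results

### Multivariate VaR and level monotonicity

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, have copula $C$. Margins are always non-negative and integrable, with continuous and strictly increasing quantile functions. The two risk measures are

$$\underline{\rm VaR}^i_\alpha(\mathbf X)=\mathbb E[X_i\mid F_{\mathbf X}(\mathbf X)=\alpha],\qquad \overline{\rm VaR}^i_\alpha(\mathbf X)=\mathbb E[X_i\mid \overline F_{\mathbf X}(\mathbf X)=1-\alpha].$$

Let $\mathbf U\sim C$, and let $K(\alpha)=\mathbb P(C(\mathbf U)\le\alpha)$ be the Kendall distribution function.

**Definition 1.1.** The copula $C$ is *$i$-monotone* on an interval $I\subset(0,1)$ if $\alpha\mapsto\mathbb P(U_i>u\mid C(\mathbf U)=\alpha)$ is non-decreasing on $I$ for every $u$.

For $I=(0,1)$, this is the positive regression dependence condition in Proposition 2.9 of Cousin and Di Bernardino (2013), from which the direct implication below is taken.

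**Lemma 1.1.** *The copula $C$ is $i$-monotone on $I$ if and only if $\underline{\rm VaR}^i_\alpha$ is non-decreasing on $I$ for all margins. If $C$ is elliptical, this is also equivalent to $\overline{\rm VaR}^i_\alpha$ being non-decreasing on $1-I$ for all margins.*

*Proof:* We have $\underline{\rm VaR}^i_\alpha=\mathbb E[F_{X_i}^{-1}(U_i)\mid C(\mathbf U)=\alpha]$. An elliptical copula equals its survival copula, so in that case $\overline{\rm VaR}^i_\alpha=\mathbb E[F_{X_i}^{-1}(1-U_i)\mid C(\mathbf U)=1-\alpha]$. Stochastic dominance gives the direct implications. For the converses, approximate the indicator of a half-line pointwise by smooth, strictly increasing functions with values in $(0,1)$. $\Box$

### Log-concavity

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following results.

- **(P)** Marginals of a log-concave function are log-concave (Prékopa, 1973).
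- **(E)** For a Gaussian measure $\gamma$, the map $D\mapsto\Phi^{-1}(\gamma(D))$ is concave under Minkowski combinations of convex sets (Ehrhard, 1983).
- **(BL)** Let $g$ be a probability density on $\mathbb R$ with $g/\varphi$ log-concave, and let $G$ be its distribution function. Then $g\ge\varphi(\Phi^{-1}(G))$ in the interior of the support (Bakry and Ledoux, 1996).
- **(B)** Let $Z$ have a log-concave law $\mu$ on a Euclidean space, and let $D^\eta$ be the $\eta$-neighbourhood of a Borel set $D$. Then, with a universal $c_0>0$ (Bobkov, 1999),
$$\liminf_{\eta\downarrow0}\frac{\mu(D^\eta)-\mu(D)}{\eta}\ge c_0\,\frac{\min\{\mu(D),1-\mu(D)\}}{(\mathbb E\|Z-\mathbb EZ\|^2)^{1/2}}.$$
- **(LV)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

### Gaussian level sets

Let $\Sigma$ be a non-singular correlation matrix and $Q=\Sigma^{-1}$. Let $Y\sim N(0,\Sigma)$ have density $f$, distribution function $F$ and copula $C_\Sigma$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Put

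$$\|y\|^2=y\cdot Qy,\qquad b=\Sigma e_1,\qquad \mathcal Z=\{z:z_1=0\},\qquad \psi=\Phi^{-1}\circ F.$$

Then $|y_j|\le\|y\|$ and $\|b\|=1$, and $\mathcal Z$ is the orthogonal complement of $b$ for this norm. Let $y^*$ minimize $\|y\|$ over $\{y\ge\mathbf 1\}$, and put $\kappa=\|y^*\|^2\ge1$. First-order optimality gives $Qy^*\ge0$.

The letters $c$ and $M$ denote positive constants that may change from line to line. In Sections 2.3 and 2.4, these constants and all $O(\cdot)$ and $o(\cdot)$ bounds depend only on $\Sigma$.

Let $\nu_\alpha$ be the Euclidean surface measure on $\{F=\alpha\}$, weighted by $f/|\nabla F|$. The coarea formula gives

$$\mathbb P(Y\in J,\ F(Y)\in I)=\int_I\nu_\alpha(J)\,d\alpha .$$

Thus $K'(\alpha)=\nu_\alpha(\mathbb R^d)$, and $\mu_\alpha=\nu_\alpha/K'(\alpha)$ is the law of $Y$ given $F(Y)=\alpha$. In any coordinates $(s,z)$ with $\partial_sF\ne0$, the measure $\nu_\alpha$ is $f/|\partial_sF|\,dz$ times the Jacobian.

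In the proofs we take $i=1$ and write

$$A=\{y_1>a\},\qquad B=\{y_1\le a\}.$$

We have $\nu_\alpha(A)>0$ always, and $\nu_\alpha(B)>0$ exactly when $\alpha<\Phi(a)$. It is therefore enough to study the monotonicity of $\mu_\alpha(A)$ for $\alpha<\Phi(a)$.

**Lemma 1.2.** *The function $\psi$ is concave and $1$-Lipschitz for $\|\cdot\|$. Moreover $\psi(y)\le\min_jy_j$, $\mathbf 1\cdot\nabla\psi\ge1$, and*

$$\partial_b\log F(y)=-\mathbb E[Y_1\mid Y\le y]\ge-y_1. \tag{1}$$

*For large $q$, we have $y\cdot\nabla\psi(y)\le q+M/q$ on $\{\psi=q\}$.*

*Proof:* Concavity follows from (E). We have $\partial_vF(y)=-\mathbb E[v\cdot QY;\,Y\le y]$, which gives (1). Since $v\cdot QY\sim N(0,\|v\|^2)$, its integral over an event of probability $\Phi(\psi)$ is at most $\|v\|\varphi(\psi)$ in absolute value. This gives the Lipschitz bound.

With $m=\min_jy_j$, we have $\Phi(-m)\le\Phi(-\psi(y))\le d\,\Phi(-m)$. Hence $\psi\le m$. Since $\varphi(s)/\Phi(-s)\ge s$, we also get $m\le\psi+(\log d)/\psi$ when $\psi>0$. In particular $\psi(y+s\mathbf 1)/s\to1$ as $s\to\infty$, and concavity yields $\mathbf 1\cdot\nabla\psi\ge1$.

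Finally, if $\psi(y)=q$, then $\psi(y/2)\ge\psi(q\mathbf 1/2)\ge q/2-M/q$. Concavity gives $y\cdot\nabla\psi(y)\le2(\psi(y)-\psi(y/2))$, and the last claim follows. $\Box$

## 2. Monotonicity with respect to the risk level

**Theorem 2.1.** *Let $\Sigma$ be a non-singular correlation matrix of dimension $d\ge2$, and fix $i$. The following are equivalent.*

*(a) $\Sigma_{ij}\ge0$ for all $j$.*

*(b) $C_\Sigma$ is $i$-monotone on some interval of positive length.*

*(c) There is $\varepsilon=\varepsilon(\Sigma)>0$ such that $C_\Sigma$ is $i$-monotone on $(0,\varepsilon]$ and on $[1-\varepsilon,1)$.*

By Lemma 1.1, (c) says that $\underline{\rm VaR}^i_\alpha$ and $\overline{\rm VaR}^i_\alpha$ are non-decreasing on each of these two intervals, for all margins.

**Theorem 2.2.** *Suppose that $\Sigma$ is non-singular and that $Y_i$ belongs to a block of at most two coordinates which is independent of the others, as is the case when $d=2$. Then (a) holds if and only if $C_\Sigma$ is $i$-monotone on $(0,1)$. Without the block assumption, $i$-monotonicity on $(0,1)$ can fail even if all entries of $\Sigma$ are positive.*

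Theorem 2.1 follows from Propositions 2.3, 2.4 and 2.5. Theorem 2.2 follows from Propositions 2.2, 2.5 and 2.6.

### 2.1. Kendall distribution of a Gaussian copula

Put $k(t)=K'(e^{-t})$ for $t>0$. It is standard to write a level set as a graph over $d-1$ coordinates (see, e.g., Brechmann, 2014). The point here is the choice of the direction of projection.

**Proposition 2.1.** *For every non-singular $\Sigma$, the function $K'$ is finite, positive and non-increasing. It is log-concave as a function of $t=-\log\alpha$, and also as a function of $q=\Phi^{-1}(\alpha)$.*

*If $b\ge0$, then $\nu_\alpha(B)$ is also non-increasing in $\alpha$ and log-concave in $t$ and in $q$. In that case, the image of $\nu_\alpha$ under $y\mapsto z=y-y_1b$ has a log-concave density on $\mathcal Z$ which is non-increasing in $\alpha$.*

*Proof:* Let $v\ne0$ satisfy $v\ge0$ and $Qv\ge0$, and let $z$ range over a hyperplane complementary to $v$. Let $\xi(z,q)$ be the solution $s$ of $\psi(z+sv)=q$, when it exists. The epigraph of $\xi$ is $\{(z,q,s):\psi(z+sv)\ge q\}$, so $\xi$ is convex on a convex domain. As $q$ increases, $\xi$ increases and its domain in $z$ shrinks.

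Up to a constant Jacobian, $\nu_{\Phi(q)}$ has density $w(z,q)=1/\Gamma(z+\xi(z,q)v)$ on this domain and $0$ elsewhere, where

$$\Gamma(y)=\frac{\partial_vF(y)}{f(y)}=\sum_jv_j\int_{\{u\ge0,\ u_j=0\}}e^{u\cdot Qy-\|u\|^2/2}\,du .$$

As a Laplace transform of a positive measure, $\Gamma$ is log-convex. It is non-decreasing in the direction $v$, because $u\cdot Qv\ge0$. Hence $\log\Gamma(z+\xi(z,q)v)$ is convex in $(z,q)$ and non-decreasing in $q$. So $w$ is jointly log-concave and non-increasing in $q$. The same argument with the concave function $\log F$ in place of $\psi$ gives joint log-concavity in $(z,t)$.

Take $v=y^*$ and apply (P) to get the statements on $K'$. It is finite because it is monotone and integrable. If $b\ge0$, we may take $v=b$, since $Qb=e_1$. Then $y_1=\xi$, and (P) applies to $w\,1_{\{\xi\le a\}}$. $\Box$

### 2.2. Bivariate Gaussian copula case

**Proposition 2.2.** *Suppose that $b\ge0$ and that $Y_1$ belongs to a block of at most two coordinates which is independent of the others. Then $C_\Sigma$ is $1$-monotone on $(0,1)$.*

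*Proof:* First let $d=2$, with correlation $\rho\ge0$, and put $\sigma=\sqrt{1-\rho^2}$. For $\alpha<\Phi(a)$ and $x>a$, define $\eta(x,\alpha)$ by $F(x,\eta)=\alpha$. Then

$$\nu_\alpha(A)=\int_a^\infty\frac{f}{\partial_2F}(x,\eta(x,\alpha))\,dx=\frac1\sigma\int_a^\infty\frac{\varphi}{\Phi}\Big(\frac{x-\rho\,\eta(x,\alpha)}{\sigma}\Big)dx .$$

This is non-decreasing in $\alpha$, since $\eta$ increases with $\alpha$ and $\varphi/\Phi$ is decreasing. As $K'$ is non-increasing, $\mu_\alpha(A)$ is non-decreasing.

Now let there be two independent blocks, marked by superscripts, with $Y_1$ in the first. We follow the argument of Efron (1965). Since $F=F^{(1)}F^{(2)}$,

$$\mu_{e^{-t}}(A)=\frac{\int_0^t\mu^{(1)}_{e^{-s}}(A)\,k^{(1)}(s)\,k^{(2)}(t-s)\,ds}{\int_0^tk^{(1)}(s)\,k^{(2)}(t-s)\,ds}.$$

The function $k^{(2)}$ is log-concave by Proposition 2.1 (it equals $1$ in dimension one). So the mixing law of $s$ increases with $t$ in the likelihood ratio order. The function $s\mapsto\mu^{(1)}_{e^{-s}}(A)$ is non-increasing, by the first part or trivially in dimension one. Hence $\mu_{e^{-t}}(A)$ is non-increasing in $t$. $\Box$

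### 2.3. Behavior at levels close to one

**Proposition 2.3.** *If $b\ge0$, then $C_\Sigma$ is $1$-monotone on $[1-\varepsilon,1)$ for some $\varepsilon>0$.*

*Proof:* Let $q$ be large and $a>q$. For $J\in\{A,B,\mathbb R^d\}$, put $S_J=J\cap\{\psi\ge q\}$ and define the following functions of $q$:

$$T_J=\mathbb P(Y\in S_J),\qquad n_J=-T_J'=\varphi(q)\,\nu_{\Phi(q)}(J),\qquad H_J=\frac{n_J}{T_J},\qquad \beta_J=-\frac{n_J'}{n_J}.$$

We omit the index when $J=\mathbb R^d$. By Proposition 2.1, $\log n$ and $\log n_B$ are concave, hence locally Lipschitz, on $(-\infty,a)$. It suffices to prove $\beta_B\ge\beta$ wherever both exist, for all $q$ above a threshold independent of $a$. Since $n=n_A+n_B$, this is equivalent to $\beta_A\le\beta$.

*Step 1: integration by parts.* For $J=A,B$, let $h_J=T_J^{-1}\int_{\{y_1=a,\ \psi\ge q\}}f$, and put $\sigma_A=1$, $\sigma_B=-1$. For $J=\mathbb R^d$, put $h_J=\sigma_J=0$. Let

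$$\lambda_J=H_J\,\mathbb E[\nabla\psi(Y)\mid\psi(Y)=q,\ Y\in J].$$

Then $\lambda_J\ge0$, and $\mathbf 1\cdot\lambda_J\ge H_J$ by Lemma 1.2. We have $-\nabla f=fQy$ and $-\operatorname{div}(fy)=(\|y\|^2-d)f$. The divergence theorem on the convex set $S_J$ and Lemma 1.2 give

$$Q\,\mathbb E[Y\mid S_J]=\lambda_J+\sigma_Jh_Je_1, \tag{2}$$

$$\mathbb E[\|Y\|^2\mid S_J]\le d+(q+M/q)H_J+\sigma_Jh_Ja. \tag{3}$$

On $S_J$ we have $y\ge q\mathbf 1$, so $\|y\|^2\ge\kappa q^2$. Thus (3) yields

$$H\ge\kappa q-\frac Mq,\qquad H_A\ge\kappa q-\frac Mq-\frac{a\,h_A}{q},\qquad H_B\ge\kappa q-\frac Mq+\frac{h_B}{2}. \tag{4}$$

*Step 2: upper bounds.* Let $J=A$ or $\mathbb R^d$. Write $\lambda=\lambda_J$, $h=h_J$, $s=\mathbf 1\cdot\lambda$ and $\bar y=\mathbb E[Y\mid S_J]$. By (2), $\bar y=\Sigma\lambda+hb$. Since $h\bar y_1\ge ha$,

$$\|\bar y\|^2=\bar y\cdot(\lambda+he_1)\ge\lambda\cdot\Sigma\lambda+h\,b\cdot\lambda+ha .$$

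Jensen's inequality and (3) now give

$$\lambda\cdot\Sigma\lambda+h\,b\cdot\lambda\le d+(q+M/q)s .$$

Put $\Delta=\|\Sigma\lambda-(s/\kappa)y^*\|$. Since $\lambda\cdot y^*\ge s$, expanding the square shows that $\lambda\cdot\Sigma\lambda\ge s^2/\kappa+\Delta^2$. Also $b\cdot\lambda=(\Sigma\lambda)_1\ge s/\kappa-\Delta$, and $b\cdot\lambda\ge0$ because $b\ge0$. Distinguishing whether or not $\Delta\ge s/(2\kappa)$, we obtain

$$s+\min\Big\{\frac{s}{4\kappa},\frac h2\Big\}\le\kappa\Big(q+\frac Mq\Big)+\frac{\kappa d}{s}.$$

If $s\ge\kappa q/2$ and $q\ge8$, it follows that

$$H_J\le s\le\kappa q+M/q-\min\{1,h_J/2\}. \tag{5}$$

If $s<\kappa q/2$, then (5) is trivial. In particular $H=\kappa q+O(1/q)$, and (3) gives $\mathbb E[\|Y\|^2\mid\psi(Y)\ge q]=O(q^2)$.

*Step 3: from $H$ to $\beta$.* By (P), $T_J$ is log-concave in $q$. So $H_J$ is non-decreasing, that is, $\beta_J\le H_J$. Concavity of $\log n$ gives, for $u>0$,

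$$u\,\beta(q)\ge\log\frac{n(q-u)}{n(q)}=\int_{q-u}^qH(x)\,dx-\log\frac{H(q)}{H(q-u)}. \tag{6}$$

Taking $u=1/q$, we conclude that $\beta=\kappa q+O(1/q)$. By (5), there is a constant $M_1$ such that $\beta_A\le H_A\le\beta$ whenever $h_A\ge M_1/q$.

*Step 4: the case $h_A<M_1/q$.* Put $P=T_B/T$. By (P), the density of $Y_1$ given $\psi(Y)\ge q$ is $\varphi$ times a log-concave function. Its value at $a$ is $h_A(1-P)=h_BP$, so (BL) gives

$$h_A(1-P)=h_BP\ge\varphi(\Phi^{-1}(P))\ge cP(1-P). \tag{7}$$

Hence $P(q)=O(1/q)$. The second moment bound of Step 2 then forces $a=O(q)$, and (4) gives $H_A\ge\kappa q-O(1/q)$. Therefore

$$\frac{n_B(q)}{n(q)}=1-(1-P)\frac{H_A}{H}=O(1/q).$$

Suppose first that $P(q-1)\ge q^{-1/2}$. By (4), the ratio $n_B/n=PH_B/H$ is at least $q^{-1/2}/2$ at $q-1$. Concavity of $\log n_B$ and the identity in (6) with $u=1$ give

$$\beta_B(q)\ge\log\frac{n_B(q-1)}{n_B(q)}\ge\log\frac{n(q-1)}{n(q)}+\tfrac12\log q-M\ge\kappa q+\tfrac12\log q-M .$$

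Suppose next that $P(q-1)<q^{-1/2}$. Then (7) at level $q-1$ gives $h_B(q-1)\ge L_q$, where $L_q=-\Phi^{-1}(q^{-1/2})\to\infty$. By (4), $H_B(q-1)\ge\kappa q+L_q/2-M$. Concavity gives $n_B(q-1+u)\ge n_B(q-1)e^{-u\beta_B(q)}$ for $0\le u\le1$, so

$$\frac1{H_B(q-1)}\ge\int_0^1e^{-u\beta_B(q)}\,du\ge\frac1{1+\max\{\beta_B(q),0\}} .$$

Thus $\beta_B(q)\ge\kappa q+L_q/2-M$.

In both cases $\beta_B>\beta$ for large $q$, uniformly in $a$. $\Box$

### 2.4. Behavior at levels close to zero

This regime governs the upper-orthant VaR at high confidence levels. Put $\ell=f/F$ and $\Lambda(dy)=\ell(y)\,dy$. Then

$$\frac1{\ell(y)}=\int_{u\ge0}e^{u\cdot Qy-\|u\|^2/2}\,du,\qquad \Lambda(J\cap\{F\ge e^{-t}\})=\int_0^t\nu_{e^{-s}}(J)\,ds. \tag{8}$$

The first formula is the classical expression of the multivariate Mills ratio (see, e.g., Steck, 1979).

**Lemma 2.1.** *Let $\Sigma$ be non-singular.*

*(i) The map $s\mapsto s^{-d}\ell(sy)$ is non-increasing on $(0,\infty)$. For each non-empty open set $O\subset\{Qy<0\}$, there is $c_O>0$ with $\Lambda(sO)\ge c_Os^{2d}$ for all $s>0$.*

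*(ii) As $r,t\to\infty$, we have $\Lambda(\psi\ge-r)\sim c\,r^{2d}$ and $k(t)\sim c'\,t^{d-1}$ with $c,c'>0$. Moreover $(\log k)'(t)\sim(d-1)/t$ along the points where the derivative exists.*

*(iii) If $b\ge0$, $x\in\mathbb R$ and $z\in\mathcal Z$, then $s\mapsto s^{-d}\ell(xb+sz)$ is non-increasing on $(0,\infty)$.*

*Proof:* (i) Substituting $u/s$ for $u$ in (8) shows that $s^{-d}\ell(sy)$ decreases to $\ell_\infty(y)=\prod_j(-(Qy)_j)_+$. Hence $\Lambda(sO)\ge s^{2d}\int_O\ell_\infty$.

(ii) We have

$$r^{-2d}\Lambda(\psi\ge-r)=\int1_{\{\psi(ry)\ge-r\}}\,r^{-d}\ell(ry)\,dy .$$

The integrand vanishes unless $y\ge-\mathbf 1$, so for $r\ge1$ it is at most $f(y)/F(-\mathbf 1)$. By Lemma 1.2, $\psi(ry)/r$ has a finite, continuous, positively homogeneous limit $\psi_\infty(y)$. Homogeneity makes $\{\psi_\infty=-1\}$ a null set. The integral therefore converges to $\int_{\{\psi_\infty>-1\}}\ell_\infty\in(0,\infty)$.

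Since $-\log\Phi(-r)\sim r^2/2$, (8) gives $\int_0^tk\sim c\,t^d$. The function $\int_0^tk$ is convex and $\log k$ is concave. For each in turn, bound the derivative by the difference quotients on $[(1-\eta)t,t]$ and $[t,(1+\eta)t]$. Letting $t\to\infty$ and then $\eta\to0$ gives the other two equivalents.

(iii) Let $y=xb+z$, and let $W$ have the law of $y-Y$ given $Y\le y$. By (8), $\nabla\log\ell(y)=-Q\,\mathbb EW$. Integration by parts on the orthant gives $\mathbb E[W\cdot Q(W-y)]=d$. Hence

$$z\cdot\nabla\log\ell(y)=d-\mathbb E\|W\|^2+x\,\mathbb EW_1 .$$

By (1) and $b\ge0$, we have $\mathbb EW_1=x+\partial_b\log F(y)\ge x$. As $W_1\ge0$, it follows that $x\,\mathbb EW_1\le(\mathbb EW_1)^2\le\mathbb E\|W\|^2$. So $z\cdot\nabla\log\ell(xb+z)\le d$ for every $z\in\mathcal Z$, which is the claim. $\Box$

**Proposition 2.4.** *If $b\ge0$, then $C_\Sigma$ is $1$-monotone on $(0,\varepsilon]$ for some $\varepsilon>0$.*

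*Proof:* Write $\alpha=\Phi(-r)=e^{-t}$, with $r$ large and $a>-r$. Put $r_0=-\psi(0)$ and

$$m_J(r)=\nu_{\Phi(-r)}(J)\,\frac{dt}{dr},\qquad m=m_{\mathbb R^d}.$$

Thus $m_J$ is the density of $-\psi$ under the restriction of $\Lambda$ to $J$. We have $t'=\varphi(r)/\Phi(-r)\sim r$ and $t''/t'=t'-r\sim1/r$. So Lemma 2.1(ii) gives

$$(\log m)'(r)=\frac{2d-1+o(1)}{r}. \tag{9}$$

As in Proposition 2.3, it suffices to work at points where $m$ and $m_B$ are differentiable. There we must prove one of the equivalent inequalities $(\log m_A)'\le(\log m)'$ and $(\log m_B)'\ge(\log m)'$.

*A bound along rays.* We use polar coordinates around a point $p$ in a space of dimension $n$. This is either $p=0$ in $\mathbb R^d$, with $n=d$, or $p=xb$ in $\{y_1=x\}$, with $n=d-1$. Suppose that $-\psi(p)\le r_1<r$.

On a ray $p+R\theta$, the convex function $-\psi$ either never exceeds $r_1$, or takes each value $r>r_1$ at a unique radius $R(r)$. In the second case $R$ is positive, increasing and concave on $(r_1,\infty)$. Hence $R'$ and $R(r)/(r-r_1)$ are non-increasing. The ray contributes $\ell(p+R\theta)R^{n-1}R'$ to the density of $-\psi$. By Lemma 2.1(i) or (iii), passing from $r$ to $r+u$ multiplies this contribution by at most

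$$\Big(1+\frac{u}{r-r_1}\Big)^{d+n-1}. \tag{10}$$

We also fix the open set $O=\{Qy<0,\ y_1<-1,\ \|y\|<3\}$. It is non-empty, since it contains points arbitrarily close to $-2b$.

*Case 1: $a\ge-r/(4d)$.* Since $b\ge0$ and $\psi$ is $1$-Lipschitz, we have $-\psi(xb)\le r_1:=r_0+r/(4d)$ for all $x>a$. Apply (10) in each slice $\{y_1=x\}$ and integrate over $x>a$. For large $r$,

$$(\log m_A)'\le\frac{2d-2}{r-r_1}\le\frac{2d-3/2}{r}.$$

By (9), this is smaller than $(\log m)'$.

*Case 2: $\mu_\alpha(B)\le\delta$,* for a constant $\delta$ that we now choose. The function $N(s)=\nu_{e^{-s}}(B)$ is non-decreasing and log-concave. Put $\tilde t=-\log\Phi(-4r)\sim16t$. Since $rO\subset B\cap\{\psi\ge-4r\}$, (8) gives $\tilde tN(\tilde t)\ge\Lambda(rO)\ge c\,r^{2d}$. By Lemma 2.1(ii), $N(\tilde t)\ge c_1k(t)$ for a constant $c_1\in(0,1)$. Take $\delta=c_1e^{-16d}$. For large $r$,

$$(\log N)'(t)\ge\frac{\log(N(\tilde t)/N(t))}{\tilde t-t}\ge\frac{\log(c_1/\delta)}{16t}=\frac dt>(\log k)'(t).$$

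Hence $(\log m_B)'>(\log m)'$.

*Case 3: $a<-r/(4d)$ and $\mu_\alpha(B)>\delta$.* We first show that

$$\liminf_{\eta\downarrow0}\frac{\mu_\alpha(a<y_1\le a+\eta)}{\eta}\ge\frac cr\,\mu_\alpha(A). \tag{11}$$

Let $z=y-y_1b$. For large $r$, the set $(r/4)O$ lies in $\{\|z\|\le r,\ \psi\ge-r\}$. By (8) and the monotonicity in Proposition 2.1, $t\,\nu_\alpha(\|z\|\le r)\ge c\,r^{2d}$. Hence $\mu_\alpha(\|z\|\le r)\ge c$.

The law of $z$ under $\mu_\alpha$ is log-concave. Each orthonormal coordinate of $z$ therefore has a log-concave density with supremum at least $c/r$. By (LV), its standard deviation is $O(r)$. So (B) applies to this law with a constant at least $c/r$.

In the variable $z$, the event $B$ is $D_a=\{z:\psi(z+ab)\ge-r\}$. Wherever $y_1\le a+1$ and $\psi\ge-r-1$, (1) gives, for large $r$,

$$\partial_b\psi=\frac{\Phi(\psi)}{\varphi(\psi)}\,\partial_b\log F\ge\frac{r/(4d)-1}{r+2}\ge\frac1{5d}.$$

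As $\psi$ is $1$-Lipschitz, it follows that $(D_a)^\eta\subset D_{a+5d\eta}$ for small $\eta$. Since $\min\{\mu_\alpha(A),\mu_\alpha(B)\}\ge\delta\mu_\alpha(A)$, (B) yields (11).

Now use rays from the origin. If $\psi(y)=-r$, then $y\ge-r\mathbf 1$, and concavity gives

$$R/R'=-y\cdot\nabla\psi(y)\le\psi(y)-\psi(2y)\le-\psi(-2r\mathbf 1)\le Mr .$$

Thus $R(r+u)\ge(1+cu/r)R(r)$ for $0<u\le1$. Because $a<-r/(4d)$, a ray which meets the level $r+u$ in $A$ meets the level $r$ in $\{y_1>a+cu\}$. By (10),

$$m_A(r+u)\le\Big(1+\frac u{r-r_0}\Big)^{2d-1}m(r)\,\mu_\alpha(y_1>a+cu).$$

Let $u\downarrow0$ and use (11) to obtain

$$(\log m_A)'\le\frac{2d-1}{r-r_0}-\frac cr .$$

By (9), this is smaller than $(\log m)'$ for large $r$. In all three cases, the threshold on $r$ is independent of $a$. $\Box$

### 2.5. Behavior under a negative correlation

**Proposition 2.5.** *If $b_j<0$ for some $j$, then $C_\Sigma$ is not $1$-monotone on any interval of positive length. Moreover, $\limsup_{\alpha\downarrow0}\underline{\rm VaR}^1_\alpha(\mathbf X)=\infty$ whenever $X_1$ is unbounded.*

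*Proof:* Let $q_1<q_2<q_3$, $\eta=q_2-q_1$, and $S_l=A\cap\{\psi\ge q_l\}$ for $l=1,2$. The vector $v=b_jb-\Sigma e_j$ satisfies $v_1=0$ and $\|v\|\le1$, so $S_2+\eta v\subset S_1$. On $S_2$,

$$\log\frac{f(y+\eta v)}{f(y)}\ge\eta(y_j-b_jy_1)-\frac{\eta^2}2\ge\eta(q_2+|b_j|a)-\frac{\eta^2}2 .$$

Hence $\mathbb P(Y\in S_2)/\mathbb P(Y\in S_1)\to0$ as $a\to\infty$. For large $a$, therefore,

$$\mathbb P(Y_1>a\mid q_2\le\psi(Y)\le q_3)<\mathbb P(Y_1>a\mid q_1\le\psi(Y)<q_2).$$

This excludes $1$-monotonicity on $[\Phi(q_1),\Phi(q_3)]$.

For the second claim, let $g=F_{X_1}^{-1}\circ\Phi$ and $O'=\{Qy<0,\ y_1>|b_j|/4,\ \|y\|<3/4\}$. This open set contains points near $-\Sigma e_j/2$, and $rO'\subset\{\psi\ge-r\}$ for large $r$. Fix $\varepsilon\in(0,1)$. Since $\Lambda(F\ge\varepsilon)\le1/\varepsilon$, Lemma 2.1(i) and (ii) give, for large $r$,

$$\int_{\Phi(-r)}^\varepsilon\underline{\rm VaR}^1_\alpha\,\frac{dK(\alpha)}\alpha\ge g(|b_j|r/4)\Big(c\,r^{2d}-\frac1\varepsilon\Big),\qquad\int_{\Phi(-r)}^\varepsilon\frac{dK(\alpha)}\alpha\le Mr^{2d}.$$

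Letting $r\to\infty$ shows that $\underline{\rm VaR}^1_\alpha$ is unbounded on $(0,\varepsilon)$. $\Box$

**Example 1.** For a bivariate Gaussian copula with exponential margins, $\underline{\rm VaR}^1_\alpha$ is non-decreasing on $(0,1)$ if and only if $\rho\ge0$. The same holds for lognormal margins and for Pareto margins with finite mean.

### 2.6. Behavior at intermediate levels in high dimension

**Proposition 2.6.** *There exist a dimension $d$ and a non-singular correlation matrix $\Sigma$ with positive entries such that $C_\Sigma$ is not $1$-monotone on $(0,1)$.*

*Proof:* For $\theta\ge1$, let $\mathbb P_\theta$ have density proportional to $F(Y)^\theta$ with respect to $\mathbb P$. Under $1$-monotonicity on $(0,1)$,

$$\mathbb P_\theta(Y_1>a)=\frac{\int\mu_\alpha(A)\,\alpha^\theta\,dK(\alpha)}{\int\alpha^\theta\,dK(\alpha)}$$

is non-decreasing in $\theta$. We construct a matrix for which this fails.

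Let $V_1,V_2,N$ be independent standard normal variables, and let $V_3=(2V_1+2V_2+N)/3$. Let $G$ be the distribution function of $V=(V_1,V_2,V_3)$. Gaussian integration by parts gives

$$\gamma(\theta):=\frac{\mathbb E[NG(V)^\theta]}{\mathbb E[G(V)^\theta]}=\frac{\theta\,\mathbb E[G(V)^{\theta-1}\partial_3G(V)]}{3\,\mathbb E[G(V)^\theta]}>0 .$$

We claim that $\gamma(\theta)\to0$. Let $\theta\ge4$ and $\Phi(-u)=1/\theta$. On $\{V_1\ge u,\ V_2\ge u,\ N\ge0\}$ we have $G(V)\ge1-3/\theta$. So $\mathbb E[G(V)^\theta]\ge c\,\theta^{-2}$.

Next, $W=\Phi(-\min\{V_1,V_2\})$ has density $2w$ on $(0,1)$. We have $G(V)\le1-W$, $\partial_3G(V)\le\varphi(V_3)$, and

$$\mathbb E[\varphi(V_3)\mid V_1,V_2]\le e^{-(V_1+V_2)^2/5}\le MW^{3/2}.$$

The last bound is trivial if $W\ge1/2$. Otherwise it follows from $\Phi(-x)\ge c\,e^{-8x^2/15}$ for $x\ge0$. The numerator of $\gamma(\theta)$ is thus at most

$$M\theta\int_0^1(1-w)^{\theta-1}w^{5/2}\,dw=O(\theta^{-5/2}).$$

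This proves the claim. Fix $\theta_0>1$ with $\gamma(\theta_0)<\gamma(1)$.

Take $n$ independent copies $(V^{(l)},N^{(l)})$ and an independent standard normal $N^{(0)}$. Define

$$Y_1=\frac{N^{(0)}}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{l=1}^nN^{(l)},\qquad Y=(Y_1,V^{(1)},\dots,V^{(n)}).$$

The correlation matrix of $Y$ is non-singular and has non-negative entries. A Gaussian distribution function is non-decreasing in the correlations (Slepian, 1962). So, with $\Pi=\prod_lG(V^{(l)})$,

$$\Phi(Y_1)\,\Pi\le F(Y)\le\Pi .$$

Fix $\theta\in\{1,\theta_0\}$. Under the law with density proportional to $\Pi^\theta$, the blocks remain i.i.d., so $Y_1/\sqrt n\to\gamma(\theta)/\sqrt2>0$ in probability. Hence $(F(Y)/\Pi)^\theta$, which lies in $[0,1]$, tends to $1$ in probability. The total variation distance between this law and $\mathbb P_\theta$ therefore tends to $0$.

With $a_n=\sqrt{n/8}\,(\gamma(1)+\gamma(\theta_0))$, we get $\mathbb P_1(Y_1>a_n)\to1$ and $\mathbb P_{\theta_0}(Y_1>a_n)\to0$. Fix $n$ such that the first probability exceeds the second. Both are continuous in $\Sigma$. The inequality thus persists for $(1-\eta)\Sigma+\eta\mathbf 1\mathbf 1^\top$ with small $\eta>0$, and this matrix has positive entries. $\Box$

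### 2.7. Student and other heavy-tailed elliptical copulas

In this section, $Y=R\,\Sigma^{1/2}S$ with $\Sigma$ non-singular, and $F$ is its distribution function. Here $S$ is uniform on the Euclidean unit sphere. The radius $R>0$ is independent of $S$, with a positive continuous density and survival function $\overline G$.

**Proposition 2.7.** *Suppose that $\inf_{s>0}\overline G(2s)/\overline G(s)>0$, which holds for every Student distribution. Let $\mathbf X$ have the copula of $Y$, and fix $i$. If $X_i$ is unbounded, then $\limsup_{\alpha\downarrow0}\underline{\rm VaR}^i_\alpha(\mathbf X)=\infty$, and $\underline{\rm VaR}^i_\alpha(\mathbf X)$ is not non-decreasing on any interval $(0,\varepsilon]$. Moreover, for each $\varepsilon\in(0,1)$ there are margins for which $\overline{\rm VaR}^i_\alpha$ is not non-decreasing on $[1-\varepsilon,1)$.*

*Proof:* For Student distributions $\overline G$ is regularly varying, so the assumption holds. Take $i=1$. The vector $\Sigma^{1/2}S$ falls in every open orthant with positive probability. The assumption on $\overline G$ therefore gives, for all $s>0$,

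$$F(-s\mathbf 1)\ge c\,\overline G(s),\qquad\mathbb P(Y_1>s,\ Y_2\le-s)\ge c\,\overline G(s).$$

Since $Y\ge-R\mathbf 1$, we have $F(Y)\ge c\,\overline G(R)$. As $\overline G(R)$ is uniform, $K(\alpha)\le\alpha/c$. Moreover $Y_2\le-s$ implies $F(Y)\le\overline G(s)$. Hence

$$\mathbb P\big(Y_1>s\mid F(Y)\le\overline G(s)\big)\ge c^2 .$$

Write $X_1=g(Y_1)$, with $g$ increasing and unbounded. The average of $\underline{\rm VaR}^1_\alpha$ over $(0,\overline G(s)]$ with respect to $dK$ is at least $c^2g(s)$, which tends to infinity. On the other hand, $\underline{\rm VaR}^1_\alpha$ is finite $dK$-almost everywhere, because $\mathbb EX_1<\infty$. This proves the claims on the lower-orthant VaR. The last claim follows from Lemma 1.1. $\Box$

## Conclusion and perspectives

Monotonicity of the multivariate VaR in the risk level does not extend from Archimedean copulas to all elliptical copulas. It fails for Student copulas and for Gaussian copulas with a negative correlation. For non-singular Gaussian copulas, non-negativity of the $i$-th row is exactly what makes the $i$-th component non-decreasing, for all margins, near both ends of $(0,1)$. In dimension two, it gives monotonicity at every level.

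Three questions are not settled here. The first is whether equicorrelated Gaussian copulas with $\rho>0$ and $d\ge3$ are monotone at intermediate levels. The second is quantitative: we give no explicit value of $\varepsilon(\Sigma)$, and we do not know the smallest dimension possible in Proposition 2.6. The third concerns the non-Gaussian elliptical copulas that Proposition 2.7 does not cover.
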